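\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sur}{\Phi^{\mathrm{SUR}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of convergence and regularization for iterative
thresholding with mixed multi-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
S. Khoramian extended the strong convergence theorem and the regularization
theorem of I. Daubechies, M. Defrise, and C. De Mol to penalties with several
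exponents between $1$ and $2$. We derive both theorems from one observation:
on a sublevel set, the penalty minus a small multiple of the squared norm is
still a series of nonnegative terms. A single use of Fatou's lemma then
supplies all the compactness that is needed. The proof treats all exponents
together and uses no fixed point theory. We also correct two hypotheses in the
original statements, and show by examples that corrections are necessary.
\end{abstract}

\section{Introduction}
Consider the operator equation
$$Kf=h,$$
in which $K:\cH\to\cH'$ is a bounded linear map between real Hilbert spaces
and $h$ is known only through noisy data $g$. A standard way to estimate $f$
is to minimize the discrepancy $\|Kf-g\|^2$ plus a penalty on the coefficients
$f_\ga=\langle f,\varphi_\ga\rangle$ in an orthonormal basis
$(\varphi_\ga)_{\ga\in\Ga}$. For a weighted $\ell^p$ penalty with
$1\le p\le 2$, I. Daubechies, M. Defrise, and C. De Mol \cite{DDD} proved that
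iterative thresholding converges in norm to a minimizer. S. Khoramian \cite{Kh}
allowed a partition $\Ga=\Ga_1\cup\dots\cup\Ga_n$ with one exponent
$p_i\in[1,2]$ on each part. These {\it mixed multi-constraints} give the
functional
\begin{equation*}
\Phi(f)=\|Kf-g\|^2+J(f),\qquad J=\sum_{i=1}^n J_i,\qquad
J_i(f)=\sum_{\ga\in\Ga_i}w_\ga|f_\ga|^{p_i}, \tag{$*$}
\end{equation*}
where $w_\ga\ge c>0$ and $J$ may take the value $+\infty$.

The main result of \cite{Kh} has two parts. The thresholding iterates converge
in norm to a minimizer of $\Phi$ \cite[Theorems 2.14 and 2.15]{Kh}. Moreover,
if each $J_i$ is multiplied by a suitable parameter $\al_i(\eps)$, the
minimizers converge in norm to the solution of least penalty as the noise level
$\eps$ tends to zero \cite[Theorem 2.20]{Kh}. We prove these as
Theorems \ref{strong} and \ref{reg}.

The earlier proofs of these and closely related results run as follows.
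\begin{itemize}
\item In \cite{DDD,Kh}, the iteration is shown to be nonexpansive and
asymptotically regular, and Opial's theorem gives weak convergence. Norm
convergence then needs separate arguments for $p=1$ and $p>1$. P. L. Combettes
and J.-C. Pesquet \cite{CP} treat more general thresholding functions by
convex analysis.
\item For $p=1$, K. Bredies and D. A. Lorenz \cite[Lemmas 3 and 4]{BL} show
that the iterates form a minimizing sequence with a norm cluster point, from
which they cannot move away. The cluster point comes from the optimality
condition at a minimizer and a Bregman distance estimate outside a finite set
of indices. For $p>1$ they use a different estimate, based on $2$-convexity;
see also \cite{CSV}.
\item G. Garrigos, L. Rosasco, and S. Villa \cite{GRV} combine the weak
convergence theorem with a proof that the iterates stay in a
finite-dimensional space. This requires an $\ell^1$ term on every coefficient.
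\item M. Grasmair, M. Haltmeier, and O. Scherzer \cite[Section 3]{GHS} give a
short proof of regularization for one exponent; see \cite{LR} for variable
exponents. They use four facts: $J$ is coercive; $J$ is weakly lower
semicontinuous; weak convergence $v_k\rightharpoonup v$ with $J(v_k)\to J(v)$
implies $J(v_k-v)\to0$; and this in turn implies $\|v_k-v\|\to 0$. They prove
the third fact by Fatou's lemma.
\end{itemize}

Our simplification is to apply Fatou's lemma to $J-\kappa\|\cdot\|^2$ for a
small $\kappa>0$. This gives Lemma \ref{key}, which takes the place of the four
facts just listed. The same lemma serves for the iteration, where it removes
Opial's theorem, the Bregman estimates, and the distinction between $p=1$ and
$p>1$. We need neither nonexpansiveness nor a formula for the thresholding
functions, and the existence of minimizers comes out of the proof. Apart from
Fatou's lemma for series, we quote only two facts about Hilbert space: bounded
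sequences have weakly convergent subsequences, and the norm is weakly lower
semicontinuous.

The remaining steps are known, although we prove them all.
Proposition \ref{step} is a consequence of the surrogate inequality of
\cite{DDD}; in this form, and with its summation over the iterates, it is used
by A. Beck and M. Teboulle \cite{BT}. The plan of looking for one norm cluster
point is that of \cite{BL}. The comparison argument in Theorem \ref{reg} is the
classical one, as in \cite[Proposition 7]{GHS}. The role of a quadratic lower
bound for the penalty near zero is known from M. Grasmair \cite{Gr}.

Section 2 contains the proofs, followed by two corrections to the statements in
\cite{Kh}. Section 3 recovers the applications of that paper.

\section{Iterative thresholding with mixed multi-constraints}
Throughout this section $\|K\|\le1$, which is slightly weaker than the
assumption $\|K\|<1$ of \cite{Kh}. For $\ga\in\Ga_i$ put $p_\ga=p_i$ and
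$\psi_\ga(t)=w_\ga|t|^{p_\ga}$, so that $J(f)=\sum_\ga\psi_\ga(f_\ga)$. The two
theorems use only the following properties:
\begin{equation}\label{P}
\psi_\ga:\BR\to\BR\ \text{is convex},\qquad \psi_\ga(0)=0,\qquad
\psi_\ga(t)\ge c\min\{|t|,t^2\}.
\end{equation}

\subsection{The algorithm and its surrogate functional}
\begin{definition}\label{def}
For $b\in\BR$, let $S_\ga(b)$ be the unique minimizer of the continuous,
coercive, strictly convex function $M(x)=(x-b)^2+\psi_\ga(x)$. For $a\in\cH$
put
$$\bT a=\sum_{\ga\in\Ga}S_\ga(h_\ga)\varphi_\ga,\qquad\text{where }
h=a+K^*(g-Ka).$$
Given any $f^0\in\cH$, the thresholding iterates are $f^{k+1}=\bT f^k$.
\end{definition}

The function $S_\ga$ is denoted by $S_{w_\ga,p_\ga}$ in \cite{Kh}, so this is
the algorithm studied there.

\begin{proposition}\label{step}
For all $a,f\in\cH$ we have $\bT a\in\cH$ and
\begin{equation}\label{three}
\Phi(\bT a)+\|\bT a-f\|^2\le\Phi(f)+\|a-f\|^2.
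\end{equation}
\end{proposition}

\begin{proof}
Let $s=S_\ga(b)$, $x\in\BR$ and $0<\theta<1$. Since $\psi_\ga$ is convex,
$$M(s)\le M((1-\theta)s+\theta x)
\le(1-\theta)M(s)+\theta M(x)-\theta(1-\theta)(x-s)^2.$$
Subtract $M(s)$, divide by $\theta$ and let $\theta\to0$. This gives
$$M(s)+(x-s)^2\le M(x).$$
Take $b=h_\ga$. The choice $x=0$ shows that $|S_\ga(h_\ga)|\le|h_\ga|$, so
$u=\bT a$ belongs to $\cH$. The choice $x=f_\ga$, summed over $\ga$, shows that
$$\|u-h\|^2+J(u)+\|u-f\|^2\le\|f-h\|^2+J(f).$$
Expanding the squares, we see that the surrogate functional
$$\sur(f;a)=\Phi(f)+\|f-a\|^2-\|K(f-a)\|^2$$
equals $\|f-h\|^2+J(f)$ plus a constant independent of $f$. As $\|K\|\le1$, it
follows that
$$\Phi(u)+\|u-f\|^2\le\sur(u;a)+\|u-f\|^2\le\sur(f;a)\le\Phi(f)+\|a-f\|^2.$$
\end{proof}

\subsection{Weak limits and the penalty}
The next lemma says that a weakly convergent sequence which fails to converge
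in norm must lose some penalty in the limit.

\begin{lemma}\label{key}
Suppose $v_k\in\cH$ and $L=\limsup_k J(v_k)<\infty$. Then a subsequence
converges weakly to some $v$ with $J(v)\le L$. If $J(v)=L$, this subsequence
converges in norm.
\end{lemma}

\begin{proof}
After discarding finitely many terms, choose $R\ge1$ with $J(v_k)\le cR$ for
all $k$, and put $\kappa=c/R$. By \eqref{P}, each coefficient $t=v_{k,\ga}$
satisfies $|t|\le R$, and therefore $\psi_\ga(t)\ge\kappa t^2$. Hence
$$J(v_k)-\kappa\|v_k\|^2
=\sum_{\ga\in\Ga}\bigl(\psi_\ga(v_{k,\ga})-\kappa v_{k,\ga}^2\bigr)$$
is a series of nonnegative terms. In particular $\|v_k\|\le R$.

Pass to a subsequence along which $v_k\rightharpoonup v$ and $\|v_k-v\|$ has a
limit $d$. Then $\|v_k\|^2\to\|v\|^2+d^2$, and $v_{k,\ga}\to v_\ga$ for every
$\ga$. Fatou's lemma, applied to the series above, gives
$$J(v)-\kappa\|v\|^2\le L-\kappa(\|v\|^2+d^2).$$
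Thus $J(v)+\kappa d^2\le L$, which proves both assertions.
\end{proof}

\subsection{Strong convergence of the iterates}
\begin{theorem}\label{strong}
{\bf (Strong Convergence)} For every $g\in\cH'$ and every $f^0\in\cH$, the
iterates $f^k$ converge in norm to a minimizer of $\Phi$.
\end{theorem}

\begin{proof}
Let $m=\inf\Phi$, so that $0\le m\le\|g\|^2$. Adding \eqref{three} for
$a=f^0,\dots,f^{N-1}$ gives
$$\frac1N\sum_{k=1}^N\Phi(f^k)\le\Phi(f)+\frac{\|f^0-f\|^2}{N}
\qquad\text{for every }f\in\cH.$$
Hence $\liminf_k\Phi(f^k)=m$. Choose a subsequence $(v_k)$ of the iterates
along which $\Phi(v_k)\to m$ and $J(v_k)$ has a limit $L\in[0,m]$. Then
$\|Kv_k-g\|^2\to m-L$.

By Lemma \ref{key}, a further subsequence converges weakly to some $f^*$ with
$J(f^*)\le L$. Weak lower semicontinuity of the norm gives
$\|Kf^*-g\|^2\le m-L$. Consequently
$$m\le\|Kf^*-g\|^2+J(f^*)\le(m-L)+L=m.$$
So $f^*$ is a minimizer and $J(f^*)=L$. By the lemma, the subsequence converges
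to $f^*$ in norm.

Finally, $\Phi(f^{k+1})\ge\Phi(f^*)$, so \eqref{three} with $a=f^k$ and $f=f^*$
gives $\|f^{k+1}-f^*\|\le\|f^k-f^*\|$. Therefore the whole sequence converges
to $f^*$.
\end{proof}

\subsection{The regularization theorem}
For $\al=(\al_1,\dots,\al_n)$ with positive entries, put
$$\Phi_{\al;g}(f)=\|Kf-g\|^2+\al_1J_1(f)+\dots+\al_nJ_n(f).$$
This functional has a minimizer, by Theorem \ref{strong} with the weights
$\al_iw_\ga$. We write $f^*_{\al;g}$ for any minimizer; the suprema below run
over all such choices as well as over $g$. For $f_0\in\cH$ put
$$\cS=\{f:Kf=Kf_0\},\qquad \mu=\inf_{\cS}J,\qquad
\cS^\dagger=\{f\in\cS:J(f)=\mu\}.$$

\begin{theorem}\label{reg}
{\bf (Regularization)} Suppose $\mu<\infty$, and suppose the positive
parameters $\al_i(\eps)$ satisfy, for all $i,j$,
$$\al_i(\eps)\to0,\qquad\frac{\eps^2}{\al_i(\eps)}\to0,\qquad
\frac{\al_i(\eps)}{\al_j(\eps)}\to1\qquad\text{as }\eps\to0.$$
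Then

A) $\cS^\dagger$ is not empty, and
$$\lim_{\eps\to0}\ \sup_{\|g-Kf_0\|\le\eps}
\dist(f^*_{\al(\eps);g},\cS^\dagger)=0.$$

B) In particular, if $J$ has a unique minimal element $f^\dagger$ in $\cS$,
$$\lim_{\eps\to0}\ \sup_{\|g-Kf_0\|\le\eps}\|f^*_{\al(\eps);g}-f^\dagger\|=0.$$
\end{theorem}

\begin{proof}
Take any $\eps_k\to0$, any $g_k$ with $\|g_k-Kf_0\|\le\eps_k$, and any
minimizers $v_k$ of $\Phi_{\al(\eps_k);g_k}$. It suffices to find a subsequence
of $(v_k)$ converging in norm to a point of $\cS^\dagger$. Indeed, this shows
that $\cS^\dagger\ne\emptyset$, and if the limit in A) failed, some such
sequence would stay at a fixed positive distance from $\cS^\dagger$ or farther.

Let $a_k$ and $b_k$ be the least and the greatest of
$\al_1(\eps_k),\dots,\al_n(\eps_k)$. Then $b_k\to0$, $\eps_k^2/a_k\to0$ and
$b_k/a_k\to1$. For every $f\in\cS$ with $J(f)<\infty$, the minimality of $v_k$
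gives
$$\|Kv_k-g_k\|^2+a_kJ(v_k)\le\Phi_{\al(\eps_k);g_k}(f)\le\eps_k^2+b_kJ(f).$$
The right side tends to $0$, so $Kv_k\to Kf_0$. Dividing by $a_k$, letting
$k\to\infty$ and taking the infimum over $f$, we also obtain
$L=\limsup_kJ(v_k)\le\mu$.

By Lemma \ref{key}, a subsequence converges weakly to some $v$ with
$J(v)\le L$. Since $Kv=Kf_0$, we have
$$\mu\le J(v)\le L\le\mu.$$
So $v\in\cS^\dagger$ and $J(v)=L$. By the lemma, the subsequence converges to
$v$ in norm.
\end{proof}

This completes the proof of both theorems. The rest of this subsection concerns
uniqueness, and the two places where our hypotheses differ from those printed
in \cite{Kh}. We write $N(K)$ for the null space of $K$.

\begin{proposition}\label{unique}
Suppose no nonzero element of $N(K)$ is supported in $\{\ga:p_\ga=1\}$. This
holds, for instance, if $N(K)=\{0\}$ or if all $p_i>1$. Then $\Phi$ and each
$\Phi_{\al;g}$ have exactly one minimizer. If $\mu<\infty$, then $\cS^\dagger$
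is a single point.
\end{proposition}

\begin{proof}
Let $u,v$ be two minimizers in any one of these problems. Each term of the
functional is convex, and the total at $(u+v)/2$ cannot be below the finite
minimum. So the midpoint inequality is an equality for each term. Strict
convexity gives $u_\ga=v_\ga$ whenever $p_\ga>1$. It also gives $Ku=Kv$, which
is automatic in the case of $\cS^\dagger$. The hypothesis now forces $u-v=0$.
\end{proof}

\begin{remark}
In \cite[Theorem 2.14 B and Lemma 2.18]{Kh}, uniqueness is asserted as soon as
{\it one} exponent exceeds $1$. This is not enough. On $\BR^3$ take
$$K(x,y,z)=\frac{x+y}{2},\qquad J(x,y,z)=|x|+|y|+z^2.$$
The segment $\{(t,1-t,0):0\le t\le1\}$ is the set of minimizers of $\Phi$ for
$g=3/2$, and it is also $\cS^\dagger$ for $f_0=(1,0,0)$. Thus the element
$f^\dagger$ of \cite[Theorem 2.20]{Kh} need not be well defined. Part B) of
Theorem \ref{reg} gives the conclusion of that theorem when $\cS^\dagger$ is a
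single point, and part A) covers the other case.
\end{remark}

\begin{remark}
The condition $\mu<\infty$ is not stated in \cite[Theorem 2.20]{Kh}, although
estimate (7) in its proof relies on it. It cannot be omitted. If $\mu=\infty$,
then $\cS^\dagger=\cS$, so a unique minimal element exists only when
$N(K)=\{0\}$. Even then the conclusion may fail. Let $\cH=\cH'$ be the space of
square summable sequences of pairs $f=((x_j,y_j))_{j\ge1}$, let $n=1$, and put
$$(Kf)_j=\frac12\Bigl(\frac{x_j}{j}+y_j,\ \frac{x_j}{j}\Bigr),\qquad
J(f)=\sum_j(x_j^2+j^2y_j^2),\qquad f_0=((0,1/j))_{j\ge1}.$$
Here $K$ is injective, $\|K\|^2\le3/4$ and $J(f_0)=\infty$. Take $g=Kf_0$ and
$\al(\eps)=\eps$. The functional $\Phi_{\al(\eps);g}$ is minimized separately
in each pair. For $\eps=1/(4j^2)$, with $x=x_j$ and $z=jy_j$, the $j$-th pair
contributes
$$\frac1{4j^2}\bigl((x+z-1)^2+2x^2+z^2\bigr),$$
which is least at $(x,z)=(1/5,2/5)$. Hence $\|f^*_{\al(\eps);g}-f_0\|\ge1/5$
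along a sequence $\eps\to0$.
\end{remark}

\section{Consequences for other minimization problems}
We now recover the three applications in \cite[Section 3]{Kh}. The bound on
$\|K\|$ is only a normalization. If $\tau>0$ and $\tau\|K\|^2\le1$, then
$\tau\Phi$ has the form $(*)$ with operator $\sqrt\tau K$, data $\sqrt\tau g$
and weights $\tau w_\ga$. So Theorem \ref{strong} applies to the iteration for
$\tau\Phi$. Theorem \ref{reg} used the bound only for the existence of
minimizers, and therefore holds for every bounded $K$. Complex scalars are
also allowed: in the proofs, read squares of scalars as squared moduli and take
real parts of inner products.

\subsection{Multi-frame representations}
In the setting of G. Teschke \cite{Te}, a Hilbert space $X$ carries $n$ frames
with analysis operators $F_i:X\to\ell^2(\Lambda_i)$, and $A:X\to\cH'$ is
bounded. Take
$$\cH=\ell^2(\Lambda_1)\times\dots\times\ell^2(\Lambda_n),\qquad
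K(v^1,\dots,v^n)=\sum_{i=1}^nAF_i^*v^i,$$
with the coordinate basis, and let $\Ga_i$ index the $i$-th factor. The
operator $K$ is bounded, so Theorems \ref{strong} and \ref{reg} give
convergence and regularization for the frame coefficients.

\subsection{Mixed penalties in imaging}
The models of \cite{DT,DD} lead to functionals of the form
$$\|A(u+v)-g\|^2+\sum_{\ga}w_{1,\ga}|u_\ga|^{p_1}
+\sum_{\ga}w_{2,\ga}|v_\ga|^{p_2},\qquad u,v\in X.$$
If $p_1,p_2\in[1,2]$ and the weights have a positive lower bound, this is $(*)$
on $\cH=X\times X$ with $n=2$ and $K(u,v)=A(u+v)$. Both theorems apply.

\subsection{Several constraints on the same coefficient}
Finally, let every penalty act on the whole index set:
$$J_i(f)=\sum_{\ga\in\Ga}w_{i,\ga}|f_\ga|^{p_i},\qquad
w_{i,\ga}\ge c>0,\quad 1\le p_i\le2.$$
In \cite[Section 3.3]{Kh} this case requires a new analysis of the thresholding
functions. Here it is enough to note that
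$$\psi_\ga(t)=\sum_{i=1}^nw_{i,\ga}|t|^{p_i}$$
satisfies \eqref{P}. Definition \ref{def}, Proposition \ref{step},
Lemma \ref{key}, and Theorems \ref{strong} and \ref{reg} therefore hold with
their proofs unchanged.

\end{document}
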